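\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sgn}{sgn}

\title{Lower Bounds on Connecting Solutions to Integer Linear Systems\\ by Multi-Variable Moves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a system $Ax\ge b$ of $m$ inequalities in $n$ variables ranging over $\{0,1,\dots,d\}$, where $d$ is fixed.
Call $A$ \emph{$k$-universal} if, for every $b$, any two solutions are joined by a sequence of solutions in which each step changes at most $k$ variables.
By a theorem of Shigenobu and Kamiyama, $1$-universality of a matrix with at most three rows can be tested in polynomial time and guarantees sequences of length $O(n)$.
We ask how much of this survives for larger $k$.
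We first construct $3$-universal matrices with two rows and entries of $O(n)$ bits for which some pair of solutions needs $2^{\Omega(n)}$ steps, even if a step may change a small constant fraction of all variables.
For $d\ge3$, there are also $2$-universal matrices with two rows that need exponentially many two-variable steps.
Next, we show that quasi-polynomially many steps suffice for every $k$-universal real matrix if $k=1$, or if $k=2$ and $d=1$.
Thus, for Boolean variables and polynomially many rows, exponential distances first occur at $k=3$.
Finally, when the number of rows is unrestricted, testing $k$-universality is coNP-hard for every fixed $k\ge2$.
\end{abstract}

\section{Introduction}
An integer linear system (ILS) asks for a vector $x\in\{0,1,\dots,d\}^n$ with $Ax\ge b$, where $A$ is a real $m\times n$ matrix.
Its solution graph joins two solutions when they differ in exactly one variable.
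The matrix $A$ is called universally connected if this graph is connected for every $b$ \cite{SK25}.
Kimura and Suzuki \cite{KS21}, building on Kimura and Makino \cite{KM16}, showed that an elimination ordering (EO) of $A$ guarantees universal connectedness and diameter $O(n)$.
Shigenobu and Kamiyama \cite{SK24} found the exact range of dimensions in which universal connectedness also implies an EO, namely $m\le3$ or $n\le2$.
With at most three rows, therefore, universal connectedness can be tested in polynomial time and forces short paths.

Steps that change one variable are too weak for many systems.
For example, they cannot move between solutions of an equation with nonzero coefficients.
The natural remedy is to let a step change up to $k$ variables.
We call $A$ \emph{$k$-universal} if such steps connect the solutions for every $b$.
Does $k$-universality still force short paths, and can it still be described by an efficiently checkable condition like an EO?

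We answer the first question for every fixed pair $(k,d)$ except $(2,2)$, in the sense of separating exponential from quasi-polynomial length.
If $k\ge3$, or if $k=2$ and $d\ge3$, then a $k$-universal matrix with only two rows can require exponentially many steps (Theorem~\ref{thm:lower}).
In the remaining cases other than $(2,2)$, the diameter is quasi-polynomial in $m$ and $n$, however large the coefficients are (Theorem~\ref{thm:upper}).
The second question has a negative answer for all $k\ge2$ and all $d$ when the number of rows is unrestricted, unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:hard}).

The closest earlier results are those of \cite{SK24} and its sequel \cite{SK25}, which gives a necessary condition for universal connectedness in terms of forbidden sign patterns.
Both concern $k=1$.
Superpolynomial distances are known for \emph{individual} instances, both for Boolean satisfiability \cite{GKMP09} and for ILSs \cite{KS21}.
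For one equation with a given target, Cardinal, Demaine, Eppstein, Hearn, and Winslow \cite{CDEHW20} proved that reachability between $0/1$ solutions by three-variable steps is PSPACE-complete.
These results place no requirement on the other right-hand sides.
In Theorem~\ref{thm:lower} every right-hand side must give a connected graph, and Theorem~\ref{thm:upper} shows that this requirement can by itself rule out exponential distances.

Sets of moves that connect the nonnegative integer solutions of a system of equations for every right-hand side are known as Markov bases \cite{DS98}; see \cite{HT10} for $0/1$ solutions.
Stanley and Windisch \cite{SW18} showed that, if a step may use any multiple of a move, the resulting diameters are bounded by a constant depending on the matrix and the basis.
Our concern is how distances grow with the size of the matrix.

Our proofs use three known ideas.
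Lemma~\ref{lem:complete} is a form of Brown's criterion for complete sequences \cite{B61}.
Lemma~\ref{lem:layers} adapts the argument of Kalai and Kleitman for polyhedra \cite{KK92}, in the layered form developed in \cite{EHRR10,S13}; what makes it applicable to arbitrary real matrices is Lemma~\ref{lem:insert}.
The digraph in the proof of Theorem~\ref{thm:hard} is a variant of one used by Bang-Jensen, Havet, and Trotignon \cite[Theorem~11]{BHT12} to show that long induced cycles are hard to detect.

\section{Preliminaries}
We fix an integer $d\ge1$ and put $D:=\{0,1,\dots,d\}$.
For integers $p,q$, we write $[p,q]$ for the possibly empty set of integers $i$ with $p\le i\le q$, and $[n]:=[1,n]$.
The $j$th unit vector is $e_j$, and the all-one vector is $\mathbf{1}$.
The $i$th row of a matrix $A=(a_{ij})$ is $a_i$.

\begin{definition}[Solution graph]
For $A\in\mathbb{R}^{m\times n}$ and $b\in\mathbb{R}^m$, let $R(A,b):=\{x\in D^n: Ax\ge b\}$.
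For $R\subseteq D^n$, let $G_k(R)$ be the graph on $R$ in which two distinct vectors are adjacent if they differ in at most $k$ coordinates.
We abbreviate $G_k(R(A,b))$ to $G_k(A,b)$.
\end{definition}

Distances and diameters are always measured in these graphs.
The empty graph counts as connected, with diameter $0$.

\begin{definition}[Move]
A $k$-move is a vector in $[-d,d]^n$ with at most $k$ nonzero entries.
\end{definition}

\begin{definition}[Universality]
A matrix $A\in\mathbb{R}^{m\times n}$ is $k$-universal if $G_k(A,b)$ is connected for every $b\in\mathbb{R}^m$.
\end{definition}

The next notion is needed only for comparison with the case $k=1$.

\begin{definition}[Elimination ordering]
An EO of $A$ is an order of deleting its columns such that each column, just before it is deleted, has all its positive entries or all its negative entries in rows with no other nonzero entry.
\end{definition}

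\subsection{Our contribution}

\begin{theorem}\label{thm:lower}
The following statements hold, with matrices whose entries have $O(n)$ bits.
\begin{enumerate}[(i)]
\item For every $d\ge1$ there is $\varepsilon>0$ with the following property.
For all sufficiently large $n$, there are a $3$-universal matrix $A\in\mathbb{Z}^{2\times n}$ and a vector $b\in\mathbb{Z}^2$ such that $G_k(A,b)$ has diameter at least $2^{n/17}$ whenever $3\le k\le\varepsilon n$.
\item Let $d\ge3$ and $n=6N+3$, where $N$ is a positive integer.
There are a $2$-universal matrix $A\in\mathbb{Z}^{2\times n}$ and a vector $b\in\mathbb{Z}^2$ such that $G_2(A,b)$ has diameter at least $(d-1)^N/d^2$.
\end{enumerate}
\end{theorem}

There are at most $(d+1)^n$ solutions, so both bounds are optimal up to a constant factor in the exponent.
Two rows are necessary, since a matrix with one row has an EO.
The next theorem shows that, for $d=1$, the number $3$ in (i) cannot be lowered.

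\begin{theorem}\label{thm:upper}
Suppose that $k=1$, or that $k=2$ and $d=1$.
If $A\in\mathbb{R}^{m\times n}$ is $k$-universal, then for every $b\in\mathbb{R}^m$ the diameter of $G_k(A,b)$ is less than
\[
(n+1)(2dmn^2+1)^{1+\log_2 m}.
\]
\end{theorem}

\begin{theorem}\label{thm:hard}
Fix $d\ge1$, and consider $n\times n$ matrices $A$ whose diagonal entries are $-1$ and whose other entries lie in $\{0,1\}$.
For every fixed $k\ge2$, deciding whether $A$ is $k$-universal is coNP-complete.
Moreover, for every fixed $\varepsilon$ with $0<\varepsilon<1$, it is NP-hard to distinguish $2$-universal matrices from those that are not $k$-universal for any $k\le(1-\varepsilon)n$.
\end{theorem}

We leave open the diameter for $k=d=2$, and whether $k$-universal matrices with bounded entries can have exponential diameter.
We do not claim that the bound in Theorem~\ref{thm:upper} is tight.

\section{Proof of Theorem \ref{thm:lower}}
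For a row vector $w$ of $n$ positive integers, called weights, let $A_w$ be the matrix with rows $w$ and $-w$.
For an integer $c$, put
\[
F(w,c):=\{x\in D^n: wx=c\}=R(A_w,(c,-c)).
\]
We first give a condition on $w$ that makes $A_w$ universal.
We then choose weights that satisfy it and form two number systems, between which a single move can transfer only a small amount.

\subsection{Chain Lemma}

\begin{definition}[Chain]
Let $k\ge2$.
A vector $w$ of positive integers, with set of values $V$, is a $k$-chain if $1\in V$, every value in $V$ occurs at least three times in $w$, and every $v\in V\setminus\{1\}$ satisfies one of the following.
\begin{enumerate}[(a)]
\item $v=pv'$ for some $v'\in V$ and $p\in[2,d]$.
\item $k\ge3$, and $v=v'+v''$ for some $v',v''\in V$, possibly equal.
\end{enumerate}
\end{definition}

In a $k$-chain, each value other than $1$ is at most $\max\{d,2\}\le d+1$ times the next smaller value.

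\begin{lemma}\label{lem:complete}
Let $w$ be a vector of $n$ positive integers whose distinct values $1=v_1<\dots<v_r$ satisfy $v_{i+1}\le(d+1)v_i$ for all $i<r$.
Let $u\in D^n$, and suppose that for every $i<r$ some index $j$ has $w_j=v_i$ and $u_j=d$.
Then every integer in $[0,wu]$ equals $wx$ for an integer vector $x$ with $0\le x\le u$.
\end{lemma}

\begin{proof}
Put $W_i:=d(v_1+\dots+v_{i-1})$.
We have $v_1=W_1+1$, and $v_i\le W_i+1$ implies $v_{i+1}\le v_i+dv_i\le W_{i+1}+1$.
Hence $v_i\le W_i+1$ for all $i\in[r]$.

Reorder the indices so that $w_i=v_i$ and $u_i=d$ for all $i<r$.
Then $w_j\le1+\sum_{i<j}w_iu_i$ for every $j\in[n]$.
If the first $j-1$ coordinates represent every integer in $[0,W]$ and $w_j\le W+1$, then the first $j$ coordinates represent every integer in $[0,W+w_ju_j]$.
The lemma follows by induction on $j$.
\end{proof}

\begin{lemma}[Chain Lemma]\label{lem:chain}
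If $w$ is a $k$-chain, then $A_w$ is $k$-universal.
\end{lemma}

\begin{proof}
Assume that $w_1\le\dots\le w_n$, and write $w^j:=(w_1,\dots,w_j)$.
We show by induction on $j$ that $G_k(F(w^j,c))$ is connected for every integer $c$.
For $j=1$ the graph has at most one vertex.

Assume the claim for some $j<n$.
Put $v:=w_{j+1}$ and $W:=d(w_1+\dots+w_j)$.
We choose a vector $y\in D^j$ with $w^jy=v$ and with at most $k-1$ nonzero entries.
If $v=w_j$, take $y:=e_j$.
If $v>w_j$, then every value smaller than $v$ occurs at least three times in $w^j$.
In case (a) we can then take $y:=pe_i$, and in case (b) we can take $y:=e_i+e_{i'}$ with $i\ne i'$.
With each of these choices, Lemma~\ref{lem:complete} applies to $w^j$ and $u:=d\mathbf{1}-y$.
Thus,
\begin{equation}\label{eq:room}
\text{for every $c'\in[0,W-v]$, there is $x\in F(w^j,c')$ with $x+y\in D^j$.}
\end{equation}

Divide $F(w^{j+1},c)$ into slices according to the value $t\in D$ of the last coordinate.
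Slice $t$ is a copy of $F(w^j,c-tv)$, so it is connected.
By Lemma~\ref{lem:complete} with $u=d\mathbf{1}$, it is nonempty exactly when $0\le c-tv\le W$.
The nonempty slices are therefore consecutive.
If slices $t$ and $t+1$ are nonempty, then $c':=c-(t+1)v$ lies in $[0,W-v]$.
For the vector $x$ given by \eqref{eq:room}, the solutions $(x,t+1)$ and $(x+y,t)$ differ in at most $k$ coordinates.
This finishes the induction.

Now let $b\in\mathbb{R}^2$.
The set $R(A_w,b)$ is the union of the sets $F(w,c)$ over the integers $c\in[0,dw\mathbf{1}]$ with $b_1\le c\le-b_2$.
It remains to join $F(w,c)$ to $F(w,c+1)$ for $0\le c<dw\mathbf{1}$.
Since $w_1=w_2=1$, Lemma~\ref{lem:complete} applies with $u=d\mathbf{1}-e_1$.
It gives $x\in F(w,c)$ with $x+e_1\in F(w,c+1)$, and these two vectors are adjacent.
\end{proof}

\subsection{Moves on three or more variables}
The two number systems have weights $2^i$ and $\gamma2^i$, where $\gamma$ is chosen by a counting argument.

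\begin{proof}[Proof of Theorem \ref{thm:lower}(i)]
Choose $\varepsilon$ with $0<\varepsilon<1$ so small that $(1+\varepsilon)(2d/\varepsilon)^{\varepsilon}\le2^{1/33}$.
Let $n$ be large, and put
\[
K:=\lfloor\varepsilon n\rfloor,\qquad N:=\lfloor n/8\rfloor,\qquad L:=\lfloor N/4\rfloor=\lfloor n/32\rfloor.
\]
Partition $[n]$ into sets $J_1,J_2,J_3$ with $|J_1|=|J_2|=3N$.
For $N\ge6$ we have $|J_3|\ge2N\ge3(2L+1)$.
Give each $j\in J_1\cup J_2$ an exponent $h(j)\in[0,N-1]$, using every exponent three times in $J_1$ and three times in $J_2$.
Define the linear functions
\[
P(z):=\sum_{j\in J_1}2^{h(j)}z_j,\qquad Q(z):=\sum_{j\in J_2}2^{h(j)}z_j.
\]

The number of $K$-moves is
\[
\sum_{i=0}^{K}\binom{n}{i}(2d)^i
\le\Bigl(\frac{2d}{\varepsilon}\Bigr)^{\varepsilon n}\sum_{i=0}^{n}\binom{n}{i}\varepsilon^i
\le2^{n/33}<2^L.
\]
For each $K$-move $z$, at most one integer $\gamma$ satisfies $|P(z)+\gamma Q(z)|<|Q(z)|/2$.
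Hence we can fix $\gamma\in[2^L]$ such that
\begin{equation}\label{eq:generic}
|Q(z)|\le2\,|P(z)+\gamma Q(z)|\qquad\text{for every $K$-move $z$.}
\end{equation}

Starting from $\gamma$, repeatedly halve the current number if it is even and subtract $1$ if it is odd, stopping at $1$.
Let $B$ be the set of numbers that appear, including $\gamma$ and $1$.
Then $|B|\le2L+1$, and every element of $B\setminus\{1\}$ is a sum of two possibly equal elements of $B$.

Set $w_j:=2^{h(j)}$ for $j\in J_1$ and $w_j:=\gamma2^{h(j)}$ for $j\in J_2$.
On $J_3$, use every element of $B$ three times, and give the remaining indices weight $1$.
The vector $w$ is a $3$-chain, so $A_w$ is $3$-universal by Lemma~\ref{lem:chain}.
Its entries have absolute value at most $2^n$.

Let $z$ be a $K$-move with $wz=0$.
Then $P(z)+\gamma Q(z)=-\sum_{j\in J_3}w_jz_j$, and all weights on $J_3$ are at most $2^L$.
By \eqref{eq:generic},
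\begin{equation}\label{eq:small}
|Q(z)|\le2dn2^L.
\end{equation}

Put $c:=\gamma2^{N-L-1}$ and $b:=(c,-c)$.
Let $s:=e_j$, where $j\in J_2$ has $h(j)=N-L-1$.
Since $c<2^N$, the binary expansion of $c$ gives a vector $t\in\{0,1\}^n$ supported on $J_1$ with $wt=c$.
Both $s$ and $t$ lie in $F(w,c)$, and $Q(s)-Q(t)=2^{N-L-1}$.
By \eqref{eq:small}, for $k\le K$ every path from $s$ to $t$ in $G_k(A_w,b)$ has length at least
\[
\frac{2^{N-L-1}}{2dn2^L}\ge\frac{2^{N/2}}{4dn}.
\]
This is at least $2^{n/17}$ when $n$ is large.
\end{proof}

\subsection{Moves on two variables}
Here the two number systems have the coprime bases $d$ and $d-1$.

\begin{proof}[Proof of Theorem \ref{thm:lower}(ii)]
Let $w$ consist of three copies of each of the numbers
\[
1,\qquad d,d^2,\dots,d^N,\qquad d-1,(d-1)^2,\dots,(d-1)^N.
\]
Since $d-1\ge2$, this is a $2$-chain, and $A_w$ is $2$-universal by Lemma~\ref{lem:chain}.
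Let $J$ be the set of indices with weight $(d-1)^i$ for some $i\ge1$, and put $\Phi(z):=\sum_{j\in J}w_jz_j$.

Let $z$ be a $2$-move with $wz=0$ and $\Phi(z)\ne0$.
It has one nonzero entry in $J$ and one outside $J$.
Hence $|\Phi(z)|=q(d-1)^i=pd^h$ for some $p,q\in[d]$, $i\ge1$, and $h\ge0$.
By coprimality, $(d-1)^i$ divides $p$, so $|\Phi(z)|\le d^2$.

Put $c:=(d-1)^N$ and $b:=(c,-c)$.
The set $F(w,c)$ contains a unit vector $s$ with $\Phi(s)=c$.
It also contains a vector $t$ with $\Phi(t)=0$, given by the base-$d$ expansion of $c$.
The distance between $s$ and $t$ in $G_2(A_w,b)$ is at least $c/d^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}
A row of $A$ may take exponentially many values on $D^n$.
We first show that each row can be accompanied by one that takes only polynomially many values, without losing universality.
The Kalai--Kleitman recursion is then applied to the new rows.

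\subsection{Insertion Lemma}
The following lemma holds for all $k$ and $d$.

\begin{lemma}[Insertion Lemma]\label{lem:insert}
Let $A$ be $k$-universal, and let $a$ be a row of $A$.
Let $g$ be a row vector such that $az\ge0$ implies $gz\ge0$ for every $k$-move $z$.
Then the matrix obtained by appending $g$ to $A$ is $k$-universal.
\end{lemma}

\begin{proof}
Let $R:=R(A,b)$ and $S:=\{x\in R: gx\ge\theta\}$, where $b$ and $\theta$ are arbitrary.
We may assume that $S\ne\emptyset$.
For every real number $\alpha$, the set $R_\alpha:=\{x\in R: ax\ge\alpha\}$ has the form $R(A,b')$, so $G_k(R_\alpha)$ is connected.
In particular, the set $T$ of maximizers of $ax$ over $R$ induces a connected graph.
If $z$ is the difference of two adjacent vertices of $T$, then $az=0$, and the hypothesis applied to $z$ and $-z$ gives $gz=0$.
Thus $gx$ is constant on $T$.

Let $x\in R\setminus T$, and put $\alpha:=ax$.
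Follow a path from $x$ to $T$ in $G_k(R_\alpha)$ up to its first vertex $y$ with $ay>\alpha$.
The value of $a$ does not decrease along this part of the path.
Repeating from $y$, we obtain a path from $x$ to $T$ in $G_k(R)$ along which the value of $a$ never decreases.
By the hypothesis, the value of $g$ never decreases along it either.

If $x\in S$, this path stays in $S$.
So every vertex of $S$ is joined to $T$ within $S$.
Since $g$ is constant on $T$, we also get $T\subseteq S$.
Hence $G_k(S)$ is connected.
\end{proof}

\subsection{Rank rows}
For the rest of this section, let $k$, $d$, $A$, and $b$ be as in Theorem~\ref{thm:upper}, with $R(A,b)\ne\emptyset$.
For $i\in[m]$, define a row $g_i$ by
\[
g_{ij}:=\sgn(a_{ij})\cdot\bigl|\{j'\in[n]:|a_{ij'}|\le|a_{ij}|\}\bigr|.
\]
The rows $a_i$ and $g_i$ have the same signs, and their absolute values are ordered in the same way, including ties.
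Under our assumption on $(k,d)$, a nonzero $k$-move has either one nonzero entry or two entries in $\{-1,1\}$.
Therefore
\begin{equation}\label{eq:sign}
\sgn(g_iz)=\sgn(a_iz)\qquad\text{for every $k$-move $z$.}
\end{equation}

Put $M:=dn^2$ and $f_i(x):=g_ix-\min_{y\in D^n}g_iy$.
Since $|g_{ij}|\le n$, the map $f=(f_1,\dots,f_m)$ sends $D^n$ into $[0,M]^m$.
For $\beta\in[0,M]^m$, let
\[
S(\beta):=\{x\in R(A,b): f(x)\ge\beta\}.
\]
By \eqref{eq:sign} and $m$ applications of Lemma~\ref{lem:insert}, every graph $G_k(S(\beta))$ is connected.

\begin{lemma}\label{lem:flat}
If $x$ and $y$ are joined in $G_k(A,b)$ by a path on which $f$ is constant, then their distance in $G_k(A,b)$ is at most $n$.
\end{lemma}

\begin{proof}
By \eqref{eq:sign}, every move $z$ on the path satisfies $Az=0$.
If $k=1$, only variables with zero columns change, and we can change them from $x$ to $y$ one at a time.

Let $k=2$ and $d=1$.
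Group the nonzero columns into classes of columns that agree up to sign.
Substituting $1-x_j$ for $x_j$ negates column $j$, shifts $b$, and gives an isomorphic graph.
So we may assume that the columns in each class are equal.
A move with $Az=0$ then either changes only variables with zero columns, or exchanges a $0$ and a $1$ within a class.
Hence $x$ and $y$ have the same number of ones in each class.
We can correct the variables with zero columns one at a time, and correct the other differences two at a time by exchanges within classes.
This takes at most $n$ steps and never changes $Ax$.
\end{proof}

\subsection{Counting layers}
Fix $s\in R(A,b)$, and let $\phi(x)$ be the distance from $s$ to $x$ in $G_k(A,b)$.
Since $G_k(S(\beta))$ is connected, $\phi(S(\beta))$ is a set of consecutive integers.

A \emph{window} is a pair $(\beta,J)$, where $\beta\in[0,M]^m$ and $J\subseteq\phi(S(\beta))$ is a possibly empty set of consecutive integers.
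Its \emph{height} is $\sum_{i\in[m]}(M-\beta_i)$.
Row $i$ is \emph{active} in the window if some $x\in S(\beta)$ satisfies $\phi(x)\in J$ and $f_i(x)>\beta_i$.

\begin{lemma}\label{lem:layers}
Let $\ell,h\ge0$ be integers.
If a window $(\beta,J)$ has height at most $h$ and fewer than $2^\ell$ active rows, then $|J|\le(n+1)(2h+1)^\ell$.
\end{lemma}

\begin{proof}
We use induction on $\ell+h$.
We may assume that $J=[p,q]$ is nonempty.
Let $r$ be the number of active rows.

\noindent\textbf{Case 1 ($r=0$).}
This case includes $\ell=0$ and $h=0$.
The graph $G_k(S(\beta))$ has a path from a vertex with $\phi=p$ to a vertex with $\phi=q$.
Since $\phi$ changes by at most $1$ along an edge, a shortest such path has all its $\phi$-values in $J$.
No row is active, so $f=\beta$ on this path.
Lemma~\ref{lem:flat} gives $q-p\le n$, and hence $|J|\le n+1$.

\noindent\textbf{Case 2 ($r\ge1$).}
Here $\ell,h\ge1$.
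Let $p'\in J$ be the smallest integer such that $(\beta,[p,p'])$ has more than $r/2$ active rows.
Let $q'\in J$ be the largest integer such that $(\beta,[q',q])$ has more than $r/2$ active rows.
Each of the windows $(\beta,[p,p'-1])$ and $(\beta,[q'+1,q])$ has at most $r/2<2^{\ell-1}$ active rows.

Some row $i$ is active in both $(\beta,[p,p'])$ and $(\beta,[q',q])$.
Put $\beta':=\beta+e_i$, which lies in $[0,M]^m$.
The set $S(\beta')$ contains a vertex with $\phi\le p'$ and a vertex with $\phi\ge q'$.
Thus $(\beta',[p',q'])$ is a window.
Its height is at most $h-1$, and each of its active rows is active in $(\beta,J)$.

The intervals $[p,p'-1]$, $[p',q']$, and $[q'+1,q]$ cover $J$.
By induction,
\[
|J|\le2(n+1)(2h+1)^{\ell-1}+(n+1)(2h-1)^{\ell}\le(n+1)(2h+1)^{\ell}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Apply Lemma~\ref{lem:layers} with $\beta=0$, $J=\phi(R(A,b))$, $h=mM$, and $\ell=1+\lfloor\log_2m\rfloor$.
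The largest distance from $s$ is $|J|-1$, and $s$ was arbitrary.
\end{proof}

\section{Proof of Theorem \ref{thm:hard}}
Let $\Gamma$ be a digraph on $[n]$ without loops or parallel arcs; two opposite arcs are allowed.
Let $N^-(v)$ be the set of in-neighbors of $v$, and define the matrix $A_\Gamma$ by
\[
(A_\Gamma x)_v:=\sum_{u\in N^-(v)}x_u-x_v\qquad(v\in[n]).
\]
These are exactly the matrices in Theorem~\ref{thm:hard}.
An \emph{induced cycle} is a set of at least two vertices whose induced subdigraph is a directed cycle.
We first determine for which $k$ the matrix $A_\Gamma$ is $k$-universal.
The use of monotone paths follows the treatment of Horn systems in \cite{KS21}.

\begin{lemma}\label{lem:cycle}
For every $k\ge1$, the matrix $A_\Gamma$ is $k$-universal if and only if every induced cycle of $\Gamma$ has at most $k$ vertices.
\end{lemma}

\begin{proof}
Suppose that $C$ is an induced cycle with $|C|>k$.
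Put $b_v:=d\,|N^-(v)\setminus C|$ for $v\in C$, and $b_v:=-d$ for $v\notin C$.
The rows outside $C$ hold on all of $D^n$.
If $v\in C$ has predecessor $v'$ on the cycle, then row $v$ reads
\[
x_{v'}-x_v\ge\sum_{u\in N^-(v)\setminus C}(d-x_u).
\]
The right-hand side is nonnegative, so every solution is constant on $C$.
No $k$-move between solutions changes this constant.
On the other hand, if all variables outside $C$ equal $d$, both constants $0$ and $d$ give solutions.
Hence $G_k(A_\Gamma,b)$ is not connected.

Conversely, suppose that all induced cycles have at most $k$ vertices, and fix $b$.
The coordinatewise maximum of two solutions $x,y$ is a solution: if $x_v\ge y_v$, then its value in row $v$ is at least $(A_\Gamma x)_v$, and the other case is symmetric.
So it suffices to join solutions $s\le t$ with $s\ne t$.
By induction on $\sum_v(t_v-s_v)$, it is enough to find a neighbor $s'$ of $s$ in $G_k(A_\Gamma,b)$ with $s\le s'\le t$.
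Let $Z:=\{v:s_v<t_v\}$.

\noindent\textbf{Case 1 (some $v\in Z$ has no in-neighbor in $Z$).}
Put $s':=s+e_v$.
No row other than $v$ decreases.
Since $s'$ agrees with $t$ on $N^-(v)$ and $s'_v\le t_v$, we have $(A_\Gamma s')_v\ge(A_\Gamma t)_v\ge b_v$.

\noindent\textbf{Case 2 (every $v\in Z$ has an in-neighbor in $Z$).}
The subdigraph induced by $Z$ contains a directed cycle.
Let $C$ be the vertex set of a shortest one.
Any further arc within $C$ would create a shorter cycle, so $C$ is an induced cycle and $|C|\le k$.
Put $z:=\sum_{v\in C}e_v$.
Every vertex of $C$ has an in-neighbor in $C$, so $A_\Gamma z\ge0$, and $s':=s+z$ is the required neighbor.
\end{proof}

For $k=1$, the condition in Lemma~\ref{lem:cycle} says that $\Gamma$ is acyclic, and then a topological order is an EO of $A_\Gamma$.
Thus the hardness below arises in a class where an EO characterizes $1$-universality exactly.

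\begin{proof}[Proof of Theorem \ref{thm:hard}]
By Lemma~\ref{lem:cycle}, an induced cycle with more than $k$ vertices certifies a negative answer, so the problem is in coNP.

For hardness, take a $3$-SAT formula with $q\ge1$ clauses of three literals each, and an integer $\ell\ge q+2$.
For $i\in[q]$, let $V_i$ contain one vertex for each literal occurrence in clause $i$.
For $i\in[q+1,\ell]$, let $V_i$ consist of one new vertex.
The digraph $\Gamma$ has all arcs from $V_i$ to $V_{i+1}$ for $i\in[\ell]$, where $V_{\ell+1}:=V_1$.
It also has arcs in both directions between any two occurrences of complementary literals.
The number of vertices is $n=\ell+2q$.

Suppose that the formula is satisfiable.
Choose one true occurrence in every clause, together with all the new vertices.
These vertices form an induced cycle of size $\ell$.
By Lemma~\ref{lem:cycle}, $A_\Gamma$ is not $k$-universal for any $k<\ell$.

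Conversely, let $C$ be an induced cycle with at least three vertices.
It contains no two opposite arcs, and hence no two complementary occurrences.
Each of its arcs therefore goes from some $V_i$ to $V_{i+1}$, so $C$ meets every $V_i$.
Making all literals in $C$ true satisfies the formula.
Thus, if the formula is unsatisfiable, then $A_\Gamma$ is $2$-universal by Lemma~\ref{lem:cycle}, and so it is $k$-universal for all $k\ge2$.

For fixed $k\ge2$, the choice $\ell:=q+k$ proves coNP-hardness.
For fixed $\varepsilon$, the choice $\ell:=q+2+2q\lceil1/\varepsilon\rceil$ gives $\ell=n-2q>(1-\varepsilon)n$, which proves the second statement.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BHT12}
J.~Bang-Jensen, F.~Havet, and N.~Trotignon.
Finding an induced subdivision of a digraph.
\emph{Theoretical Computer Science}, 443:10--24, 2012. arXiv:1309.1553.

\bibitem{B61}
J.~L. Brown, Jr.
Note on complete sequences of integers.
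\emph{American Mathematical Monthly}, 68:557--560, 1961.

\bibitem{CDEHW20}
J.~Cardinal, E.~D. Demaine, D.~Eppstein, R.~A. Hearn, and A.~Winslow.
Reconfiguration of satisfying assignments and subset sums: Easy to find, hard to connect.
\emph{Theoretical Computer Science}, 806:332--343, 2020. arXiv:1805.04055.

\bibitem{DS98}
P.~Diaconis and B.~Sturmfels.
Algebraic algorithms for sampling from conditional distributions.
\emph{Annals of Statistics}, 26:363--397, 1998.

\bibitem{EHRR10}
F.~Eisenbrand, N.~H\"ahnle, A.~Razborov, and T.~Rothvo\ss.
Diameter of polyhedra: Limits of abstraction.
\emph{Mathematics of Operations Research}, 35:786--794, 2010.

\bibitem{GKMP09}
P.~Gopalan, P.~G. Kolaitis, E.~Maneva, and C.~H. Papadimitriou.
The connectivity of Boolean satisfiability: Computational and structural dichotomies.
\emph{SIAM Journal on Computing}, 38:2330--2355, 2009.

\bibitem{HT10}
H.~Hara and A.~Takemura.
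Connecting tables with zero-one entries by a subset of a Markov basis.
arXiv:0908.4461, 2009.

\bibitem{KK92}
G.~Kalai and D.~J. Kleitman.
A quasi-polynomial bound for the diameter of graphs of polyhedra.
\emph{Bulletin of the American Mathematical Society}, 26:315--316, 1992.

\bibitem{KM16}
K.~Kimura and K.~Makino.
Trichotomy for integer linear systems based on their sign patterns.
\emph{Discrete Applied Mathematics}, 200:67--78, 2016.

\bibitem{KS21}
K.~Kimura and A.~Suzuki.
Trichotomy for the reconfiguration problem of integer linear systems.
\emph{Theoretical Computer Science}, 856:88--109, 2021. arXiv:1911.02786.

\bibitem{S13}
F.~Santos.
Recent progress on the combinatorial diameter of polytopes and simplicial complexes.
arXiv:1307.5900, 2013.

\bibitem{SK24}
T.~Shigenobu and N.~Kamiyama.
On connectedness of solutions to integer linear systems.
In \emph{COCOA 2023}, LNCS 14461, pages 421--433. Full version: arXiv:2411.19516, 2024.

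\bibitem{SK25}
T.~Shigenobu and N.~Kamiyama.
A necessary condition for connectedness of solutions to integer linear systems.
arXiv:2505.12930, 2025.

\bibitem{SW18}
C.~Stanley and T.~Windisch.
Heat-bath random walks with Markov bases.
arXiv:1605.08386, 2016.

\end{thebibliography}

\end{document}
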